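# Sharp Worst-Case Complexity of the PRP, HS and LS Methods for Smooth Convex Interval-Valued Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the worst-case iteration complexity of the Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS) methods for interval-valued multiobjective problems whose endpoint functions are convex, have $L$-Lipschitz gradients and have total initial gap at most $\Delta$. The worst case is taken over all runs that satisfy the standard Wolfe conditions and a sufficient descent condition. Let $W$ bound the width of the $gH$-gradients, let $\varepsilon$ be the criticality tolerance, and put $A=L\Delta/\varepsilon^2$. For large $A$, HS needs $\Theta(A)$ iterations, whereas PRP and LS need $\Theta\big(A(1+\min\{W/\varepsilon,\sqrt A\})\big)$. Thus any fixed positive width raises the complexity of PRP and LS from $\varepsilon^{-2}$ to $\varepsilon^{-3}$ and leaves that of HS unchanged. The loss already occurs for one objective in four variables, and it disappears under the strong Wolfe conditions. The extremal example has an exponentially large level set. For level sets of diameter at most one and descent constant at most $1/2$, we give a second example, with four objectives, on which PRP and LS can take $\Omega(\varepsilon^{-14/5})$ iterations.

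## 1 Introduction

When the data of a multiobjective optimization problem (MOP) are known only within bounds, each objective value can be modelled by a compact interval. This leads to an *interval-valued multiobjective optimization problem* (IVMOP). The gradient of an objective is then replaced by its $gH$-gradient, which is a box in $\mathbb R^n$.

*Nonlinear conjugate gradient methods* (NCGMs) have recently been extended to IVMOPs. The PRP, HS and LS parameters share a numerator, and one convergence theorem covers all three. We show that their worst-case costs on convex problems nevertheless have different orders, and that the width of the box determines the difference.

### 1.1 Literature Survey

Powell [12] showed that PRP can cycle on a nonconvex function even with exact line searches. Gilbert and Nocedal [5] restored the convergence of PRP and HS by truncating the parameter at zero, assuming Wolfe steps, sufficient descent and a bounded level set. Using the steepest descent direction of Fliege and Svaiter [4], Lucambio Pérez and Prudente [7] carried this theory over to vector optimization. Gonçalves et al. [6] treated LS. Recently, Lucambio Pérez and Prudente [8] proved that the vector Dai–Yuan method converges under the strong Wolfe conditions but can fail under the standard ones.

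For IVMOPs, Mondal and Ghosh [9] introduced a steepest descent method, and Mondal et al. [10] studied NCGMs of Fletcher–Reeves and Dai–Yuan type. Our starting point is the work of Mondal, Ghosh, Peng and Zhao [11] on the truncated PRP, HS and LS methods. They prove that the steepest descent directions satisfy $\liminf_k\|v(x^k)\|=0$. Their hypotheses are Lipschitz $gH$-gradients, a bounded level set, standard Wolfe steps and sufficient descent. No rate is given.

Complexity bounds are available for restarted or otherwise modified NCGMs; see, for instance, [1, 14]. For one strongly convex real objective and exact line searches, Das Gupta et al. [2] obtained rates and adversarial examples for PRP by means of the interpolation theorem of Taylor et al. [13]. Ding et al. [3] proved a sharp bound of order $L\Delta/\varepsilon^2$ for BFGS on smooth convex real functions, and their lower bound also applies to conjugate gradients. We are not aware of an earlier result that separates the complexity orders of PRP, HS and LS on smooth convex problems.

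### 1.2 Motivation and Work Done

We ask how far the convergence theorem of [11] can be strengthened when the endpoint functions are convex, $L$-smooth and bounded below. We keep its line search, its sufficient descent condition and its componentwise $gH$-gradient (see Remark 2.1). With the notation of the abstract, the contributions are as follows.

1. We prove that $\|v(x^k)\|<\varepsilon$ is reached within $O(A)$ iterations by HS, and within $O\big(A(1+\min\{W/\varepsilon,\sqrt A\})\big)$ iterations by PRP and LS. With strong Wolfe steps, all three need $O(A)$. Neither truncation nor a bounded level set is required (Theorem 4.1).
2. For large $A$, we show that these bounds are attained up to constant factors for every $W$. The examples satisfy the Lipschitz and bounded level set assumptions of [11] (Theorem 5.1).
3. We show that the separation persists when $L$, $\Delta$, $W$ and the diameter of the level set are all at most one. For a descent constant $c\le 1/2$, PRP and LS can then take $\Omega(\varepsilon^{-14/5})$ iterations (Theorem 5.2).

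Each lower bound exhibits a slow sequence of admissible step sizes. It does not assert that every implementation of the line search is slow.

### 1.3 Delineation

Section 2 collects the facts we need about interval-valued functions and convex interpolation. Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 discusses consequences and open questions.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $|d|$ is the componentwise absolute value of a vector $d$, and $t^\pm:=\max\{\pm t,0\}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$.

### 2.1 Interval Analysis

An interval-valued function (IVF) is a map $\Phi=[\underline\Phi,\overline\Phi]$ with $\underline\Phi\le\overline\Phi$ on $\mathbb R^n$. Intervals are compared endpoint by endpoint, so $\Phi$ is convex exactly when both endpoint functions are convex.

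All endpoint functions in this article are continuously differentiable. The *$gH$-gradient* $\nabla_{gH}\Phi(x)$ is the box whose $j$-th side is the interval between $\partial_j\underline\Phi(x)$ and $\partial_j\overline\Phi(x)$. We call its diameter $\|\nabla\overline\Phi(x)-\nabla\underline\Phi(x)\|$ its *width*.

**Remark 2.1.** This box is the object used by the algorithm and the convergence proofs in [11]. That paper also recalls a Fréchet-type notion of $gH$-differentiability, which asks for a first-order expansion by a linear IVF. Read literally, this notion excludes even $[1,2]\odot(x_1^2+x_2^2)$: at $(1,1)$, the derivative in the direction $(1,-1)$ is $[0,0]$, while the linear IVF gives $[-2,2]$. We do not impose it, and our examples of positive width do not satisfy it.

### 2.2 Interval-Valued Multiobjective Optimization Problem

We consider
$$\min_{x\in\mathbb R^n}\ \big(G_1(x),\dots,G_m(x)\big)^\top,\qquad G_i=[\underline G_i,\overline G_i].$$
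Let $\mathcal F$ be the list of the $2m$ endpoint functions. The *level set* is $\{x: f(x)\le f(x^0)\text{ for all }f\in\mathcal F\}$. Define
$$h^i_x(d):=\sum_{j=1}^n\max\{\partial_j\underline G_i(x)d_j,\ \partial_j\overline G_i(x)d_j\},\qquad h_x(d):=\max_i h_x^i(d).$$
The function $h_x$ is written $\Psi\circ\Upsilon_x$ in [11]. It is the support function of $\mathcal C(x):=\operatorname{conv}\bigcup_i\nabla_{gH}G_i(x)$. The steepest descent direction is
$$v(x):=\operatorname*{argmin}_{v\in\mathbb R^n}\ \big(h_x(v)+\tfrac12\|v\|^2\big),$$
and $\|v(x)\|$ is the measure of Pareto criticality.

**Lemma 2.1.** Let $x,x',d\in\mathbb R^n$.

(i) A vector $v$ equals $v(x)$ if and only if $-v\in\mathcal C(x)$ and $h_x(v)\le-\|v\|^2$. In that case $h_x(v)=-\|v\|^2$, $h_x(d)\ge-v^\top d$, and $\|v\|\le\|g\|$ for all $g\in\mathcal C(x)$.

(ii) If $f$ is an endpoint function of $G_i$, then
$$0\le h_x^i(d)-\nabla f(x)^\top d\le\|\nabla\overline G_i(x)-\nabla\underline G_i(x)\|\,\|d\|.$$

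(iii) $|h^i_x(d)-h^i_{x'}(d)|\le\sqrt2\,\|d\|\max_{f\in\{\underline G_i,\overline G_i\}}\|\nabla f(x)-\nabla f(x')\|$.

*Proof.* The optimality condition for $v(x)$ is $-v\in\partial h_x(v)=\{g\in\mathcal C(x):g^\top v=h_x(v)\}$. This gives (i), the last claim following from $g^\top v\le-\|v\|^2$. For (ii) and (iii), compare the sums term by term and apply the Cauchy–Schwarz inequality. ∎

We also use the following characterization.

**Lemma 2.2** ([13, Theorem 4]). Given finitely many triples $(x^k,g^k,F_k)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, there is a convex $L$-smooth function $F$ with $F(x^k)=F_k$ and $\nabla F(x^k)=g^k$ for all $k$ if and only if
$$F_l-F_k-(g^k)^\top(x^l-x^k)\ \ge\ \tfrac1{2L}\|g^l-g^k\|^2\qquad\text{for all }k,l.\tag{1}$$

## 3 Nonlinear Conjugate Gradient Method

Write $v^k:=v(x^k)$, $h_k:=h_{x^k}$ and $h^i_k:=h^i_{x^k}$. By Lemma 2.1(i), the parameters of [11] are
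$$\beta^{PRP}_{k+1}=\frac{\|v^{k+1}\|^2+h_k(v^{k+1})}{\|v^k\|^2},\qquad
\beta^{HS}_{k+1}=\frac{\|v^{k+1}\|^2+h_k(v^{k+1})}{h_{k+1}(d^k)-h_k(d^k)},\qquad
\beta^{LS}_{k+1}=\frac{\|v^{k+1}\|^2+h_k(v^{k+1})}{-h_k(d^k)}.$$
All our results hold both for these parameters and for their positive parts, which are the choices made in [11].

**Algorithm 1.**

- **Step 1** (Initialization). Choose $0<\rho<\sigma<1$, $\varepsilon>0$ and $x^0$. Set $k=0$.
- **Step 2** (Termination). Stop if $\|v^k\|<\varepsilon$.
- **Step 3** (Direction). Put $d^0=v^0$, or $d^k=v^k+\beta_kd^{k-1}$ if $k\ge1$.
- **Step 4** (Step size). Choose $t_k>0$ such that $x^{k+1}=x^k+t_kd^k$ satisfies the standard Wolfe conditions
$$f(x^{k+1})\le f(x^k)+\rho t_kh_k(d^k)\quad(f\in\mathcal F),\qquad h_{k+1}(d^k)\ge\sigma h_k(d^k).\tag{2}$$
Increase $k$ by one and go to Step 2.

Step 2 is the stopping test of [11] with tolerance $\varepsilon^2/2$. The *strong* Wolfe conditions require in addition that $h_{k+1}(d^k)\le-\sigma h_k(d^k)$. As in [11], the directions are assumed to satisfy the sufficient descent condition
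$$h_k(d^k)\le-c\,\|v^k\|^2\tag{3}$$
for a fixed $c\in(0,1]$.

**Definition 3.1.** An *$\varepsilon$-run of length $N\ge1$* consists of iterates $x^0,\dots,x^N$ and directions $d^0,\dots,d^N$ of Algorithm 1 such that $\|v^k\|\ge\varepsilon$ and (3) hold for $0\le k\le N$.

## 4 Convergence Analysis

We work under two assumptions.

**Assumption 4.1.** Every $f\in\mathcal F$ is convex and $L$-smooth, and $\sum_{f\in\mathcal F}\big(f(x^0)-\inf f\big)\le\Delta<\infty$.

**Assumption 4.2.** Every $\nabla_{gH}G_i(x)$ has width at most $W\in[0,\infty]$.

The second assumption is vacuous for $W=\infty$, and real-valued MOPs have $W=0$. Put $A:=L\Delta/\varepsilon^2$. In this section, $C$ denotes positive constants that depend only on $\rho,\sigma,c$.

Fix an $\varepsilon$-run of length $N$ and set
$$u^k:=\frac{d^k}{\|d^k\|},\qquad \hat v^k:=\frac{v^k}{\|v^k\|},\qquad q_k:=\frac{\|d^k\|}{\|v^k\|},\qquad a_k:=-h_k(u^k).$$
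By (3) and Lemma 2.1(i),
$$a_kq_k\ge c\|v^k\|,\qquad 0<a_k\le\|v^k\|,\qquad\text{and hence}\qquad q_k\ge c.\tag{4}$$
For $k<N$, let
$$\ell_k:=\|x^{k+1}-x^k\|,\quad D_k:=h_{k+1}(u^k)+a_k,\quad \delta_k:=\sum_{f\in\mathcal F}\big(f(x^k)-f(x^{k+1})\big),\quad A_k:=\frac{L\delta_k}{\varepsilon^2}.$$
Then $\sum_kA_k\le A$. From (2) and Lemma 2.1(iii),
$$\rho a_k\ell_k\le\delta_k,\qquad(1-\sigma)a_k\le D_k\le\sqrt2L\ell_k.\tag{5}$$
Every term of $\delta_k$ is positive, so (1) gives, for each $f\in\mathcal F$,
$$\tfrac1{2L}\|\nabla f(x^{k+1})-\nabla f(x^k)\|^2\le\delta_k+\ell_k\nabla f(x^{k+1})^\top u^k.\tag{6}$$

Finally, we normalize the common numerator and the parameter:
$$\nu_k:=h_k(\hat v^{k+1})-h_{k+1}(\hat v^{k+1}),\qquad r_k:=\frac{\nu_k}{\|v^k\|},\qquad\theta_k:=\frac{\beta_{k+1}\|d^k\|}{\|v^{k+1}\|}.$$
Then $d^{k+1}/\|v^{k+1}\|=\hat v^{k+1}+\theta_ku^k$. Before truncation,
$$\theta_k^{PRP}=r_kq_k,\qquad\theta_k^{HS}=\nu_k/D_k,\qquad\theta_k^{LS}=\nu_k/a_k.\tag{7}$$

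The main theorem of this section rests on two lemmas. The first uses the arithmetic–geometric mean inequality, in the spirit of the BFGS analysis in [3].

**Lemma 4.1.** Under Assumption 4.1, $\;cN\le C\sqrt{NA}+\sum_{k<N}|\theta_k|/q_k$.

*Proof.* We have $q_0=1$, $q_N\ge c$ and $q_{k+1}\le1+|\theta_k|$. Hence
$$cN\le Nq_N^{1/N}\le\sum_{k<N}\frac{q_{k+1}}{q_k}\le\sum_{k<N}\frac1{q_k}+\sum_{k<N}\frac{|\theta_k|}{q_k}.$$
By (5), $a_k^2\le CL\delta_k$. So (4) gives $1/q_k\le a_k/(c\varepsilon)\le C\sqrt{A_k}$. The claim follows from $\sum_k\sqrt{A_k}\le\sqrt{NA}$. ∎

The standard Wolfe conditions impose no explicit upper bound on the last term of (6). The next lemma bounds this term by using that the *next* direction is a descent direction. This is the only place where the width enters.

**Lemma 4.2.** Let Assumption 4.1 hold, and let the $gH$-gradients at $x^k$ have width at most $W$. For PRP and LS, if $r_k>0$, then
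$$r_k^3\le CA_k\,(r_k+1+W/\varepsilon).$$

*Proof.* Write $\hat v=\hat v^{k+1}$ and choose $i$ with $h_k^i(\hat v)=h_k(\hat v)$. Let $f$ be the endpoint function of $G_i$ with the larger value of $Y:=\|\nabla f(x^{k+1})-\nabla f(x^k)\|$. By Lemma 2.1(iii),
$$0<\nu_k\le h_k^i(\hat v)-h^i_{k+1}(\hat v)\le\sqrt2\,Y.\tag{8}$$
Since $\nabla f(x^{k+1})^\top d^{k+1}\le h_{k+1}(d^{k+1})<0$, parts (ii) and (i) of Lemma 2.1 give
$$\theta_k\nabla f(x^{k+1})^\top u^k\le-\nabla f(x^{k+1})^\top\hat v\le Y-\nabla f(x^k)^\top\hat v\le Y+W-h_k(\hat v)\le Y+W+\|v^k\|.$$
By (4) and (7), both methods satisfy $a_k\theta_k\ge c\nu_k>0$. Thus (5) gives $\ell_k/\theta_k\le\delta_k/(\rho c\nu_k)$. Substituting into (6), we obtain
$$\frac{Y^2}{2L}\le\delta_k\Big(1+\frac{Y+W+\|v^k\|}{\rho c\,\nu_k}\Big).$$
Multiply by $2L\nu_k^3/Y^2$ and use (8) to get $\nu_k^3\le CL\delta_k(\nu_k+W+\|v^k\|)$. Dividing by $\|v^k\|^3$ and using $\|v^k\|\ge\varepsilon$ completes the proof. ∎

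**Theorem 4.1.** Under Assumptions 4.1 and 4.2, the length $N$ of every $\varepsilon$-run satisfies

(i) $N\le CA$ for HS;

(ii) $N\le CA$ for PRP and LS, if the steps satisfy the strong Wolfe conditions;

(iii) $N\le CA\big(1+\min\{W/\varepsilon,\sqrt A\}\big)$ for PRP and LS in general.

*Proof.* By Lemma 2.1(ii), $\nabla f(x^{k+1})^\top u^k\le D_k$ for all $f\in\mathcal F$. Hence Lemma 2.1(iii), (6) and (5) give
$$\nu_k^2\le4L(\delta_k+\ell_kD_k)\le CL\delta_k\,D_k/a_k.\tag{9}$$

(i) By (4), (7), (9) and (5),
$$\frac{|\theta_k|}{q_k}\le\frac{|\nu_k|\,a_k}{c\,\varepsilon D_k}\le C\sqrt{A_k\,a_k/D_k}\le C\sqrt{A_k}.$$
Lemma 4.1 yields $cN\le C\sqrt{NA}$, that is, $N\le CA$.

(ii) For PRP and LS, (4) and (7) give $|\theta_k|/q_k\le|r_k|/c$. The strong Wolfe conditions imply $D_k\le2a_k$, so $|r_k|\le C\sqrt{A_k}$ by (9). We conclude as in (i).

(iii) Smoothness gives $\|\nabla f(x^k)\|^2\le2L(f(x^k)-\inf f)\le2L\Delta$. Therefore the widths at the iterates are at most $W':=\min\{W,2\sqrt{2L\Delta}\}$, and $\|v^0\|\le\sqrt{2L\Delta}$.

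Put $E:=A(1+W'/\varepsilon)$. By Lemma 4.2,
$$r_k^+\le CA_k^{1/2}+C\big(A_k(1+W'/\varepsilon)\big)^{1/3}.$$
Hölder's inequality then gives $\sum_kr_k^+\le C(N^{1/2}E^{1/2}+N^{2/3}E^{1/3})$.

To control the negative terms, note that Lemma 2.1(i) gives $\nu_k\ge\|v^{k+1}\|-\|v^k\|$. Hence $r_k\ge\log(\|v^{k+1}\|/\|v^k\|)$, and
$$\sum_kr_k\ge\log(\varepsilon/\|v^0\|)\ge-\tfrac12\log(2A)\ge-A.$$
Thus $\sum_k|r_k|\le2\sum_kr_k^++A$. Since $|\theta_k|/q_k\le|r_k|/c$, Lemma 4.1 yields
$$N\le C\big(N^{1/2}E^{1/2}+N^{2/3}E^{1/3}+E\big).$$
This forces $N\le CE$, which proves (iii). ∎

**Remark 4.1.** Take $\varepsilon=\min_{k\le N}\|v^k\|$ and note that $A\ge1/2$. Under Assumption 4.1, (2) and (3), this minimum is at most $C\sqrt{L\Delta}\,N^{-1/2}$ for HS and at most $C\sqrt{L\Delta}\,N^{-1/3}$ for PRP and LS. In particular, the conclusion $\liminf_k\|v^k\|=0$ of [11] holds on this class without truncation and without a bounded level set.

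## 5 Worst-Case Examples

As in [2], we prescribe a run first and obtain the objectives by interpolation. The following lemma turns real interpolation data into an IVF.

**Lemma 5.1.** Let $(x^k,g^k,F_k)$, $0\le k\le N$, satisfy (1) with $L=1$, and let $b\in\mathbb R^n$ be orthogonal to every $x^k$. Put
$$\Gamma:=F_0-\min_k\big(F_k-\tfrac12\|g^k\|^2\big)+\tfrac12\|b\|^2,\qquad R:=\max_k\|x^k-x^0\|.$$
There is an IVF $\Phi$ with the following properties.

(i) $\nabla_{gH}\Phi(x^k)=[g^k-|b|,\,g^k+|b|]$, and the width of $\nabla_{gH}\Phi$ is at most $2\|b\|$ everywhere.

(ii) Each endpoint function $f$ is convex and $3$-smooth, and $f(x^k)-F_k$ does not depend on $k$.

(iii) Each endpoint function satisfies $f(x^0)-\inf f\le\Gamma$, and $f(x)\le f(x^0)$ implies $\|x-x^0\|\le R+\sqrt{2\Gamma}$.

*Proof.* Let $F_*:=\min_k(F_k-\frac12\|g^k\|^2)$ be attained at $k=j$. By a standard device of performance estimation, we add the triple $(x^j-g^j,0,F_*)$ to the data. The new inequalities in (1) are $F_k\ge F_*+\frac12\|g^k\|^2$, which hold by definition, and rearrangements of (1) with $l=j$. Lemma 2.2 therefore gives a convex $1$-smooth interpolant with minimum value $F_*$.

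Let $\mathcal B$ be the closed ball with centre $x^0$ and radius $R$. Add $\frac12\operatorname{dist}(x,\mathcal B)^2$ to the interpolant and call the sum $F$. It is convex and $2$-smooth, it interpolates the original data, and $F\ge F_*+\frac12\operatorname{dist}(\cdot,\mathcal B)^2$.

If $b=0$, take $\Phi=[F,F]$. Otherwise, let $H\ge0$ be the Huber function, defined by $H(0)=0$ and by letting $H'(t)$ be the projection of $t$ onto $[-\|b\|,\|b\|]$. Set
$$\underline\Phi(x):=F(x)+H\Big(\frac{b^\top x}{\|b\|}-\|b\|\Big),\qquad\overline\Phi(x):=F(x)+H\Big(\frac{b^\top x}{\|b\|}+\|b\|\Big)+2\|b\|^2.$$
The function $H$ is convex, $1$-smooth and $\|b\|$-Lipschitz. Hence $\underline\Phi\le\overline\Phi$, and the width is at most $2\|b\|$. At every $x^k$, the two Huber terms equal $\frac12\|b\|^2$ and have gradients $-b$ and $b$. Properties (i)–(iii) follow. ∎

The box in (i) has support function $(g^k)^\top d+|b|^\top|d|$. So every step of Algorithm 1 can be checked on the data alone.

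**Remark 5.1** (Scaling). Let $\kappa_1,\kappa_2>0$. Replacing each $f\in\mathcal F$ by $\kappa_1\kappa_2f(\cdot/\kappa_2)$ maps runs to runs, with iterates $\kappa_2x^k$, directions $\kappa_1d^k$ and the same parameters $\beta_k$. It changes $(L,\Delta,W,\varepsilon)$ into $(\kappa_1L/\kappa_2,\ \kappa_1\kappa_2\Delta,\ \kappa_1W,\ \kappa_1\varepsilon)$. Thus $A$ and $W/\varepsilon$ are unchanged.

### 5.1 A Matching Lower Bound

In the next example, every step overshoots the line minimizers of both endpoint functions. After the first step, the $gH$-gradient changes by an amount of order one per iteration, while the objective decreases only by order $1/w$. The next direction is still a descent direction. The reason is that $v^{k+1}$ and $d^k$ have opposite signs in the uncertain coordinates, which causes cancellation in the term $|b|^\top|d|$.

**Lemma 5.2.** Let $w\ge48$ and $N\ge1$. There is an IVF on $\mathbb R^4$ with a bounded level set that satisfies Assumptions 4.1 and 4.2 with
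$$L=3,\qquad W=4w,\qquad\Delta=136w^2+4200N/w,$$
and on which PRP and LS have a common $1$-run of length $N$. This run has $\beta_k>0$, satisfies (3) with $c=1$, and satisfies (2) for all $0<\rho<\sigma<1$.

*Proof.* **Step 1: Two scalar sequences.** Start from $X_{N+1}=3^{N+1}w$ and $\alpha_{N+1}=0$. Going backwards, define $X_k$ for $k\ge0$ and $\alpha_k\in[0,1]$ for $k\ge1$ by
$$X_{k+1}=3X_k+\alpha_{k+1},\qquad\alpha_kX_k+\tfrac18\alpha_k^2+\tfrac38\alpha_k\alpha_{k+1}=2w+\tfrac34+\tfrac38\alpha_{k+1}^2.\tag{10}$$
This is possible by backward induction. The first equation preserves the bounds $3^kw-\frac12\le X_k\le3^kw$. For $k\ge1$, the left side of the second equation vanishes at $\alpha_k=0$ and exceeds the right side at $\alpha_k=1$, so it has a root in $[0,1]$. For $1\le k\le N$, we obtain
$$2w\le\alpha_kX_k\le2w+2,\qquad B_k:=5+3\alpha_k^2+\alpha_k\alpha_{k+1}-\alpha_{k+1}^2\in[4,9].$$

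**Step 2: The directions for $k\ge1$.** Let $e_1,\dots,e_4$ be the standard basis. Put $J:=e_2+e_3+e_4$ and $b:=w(e_2+e_3-e_4)$, so that $|b|=wJ$. Define
$$(p^k,o^k):=\begin{cases}(e_2+e_4,\ e_3),&k\text{ odd},\\(e_3+e_4,\ e_2),&k\text{ even},\end{cases}$$
and
$$v^k:=\alpha_ke_1-p^k\quad(k\ge1),\qquad\tilde d^k:=X_ke_1+\tfrac18(p^k+3p^{k+1})\quad(k\ge0).$$
Then $\tilde d^{k+1}=v^{k+1}+3\tilde d^k$, $b^\top\tilde d^k=0$ and $J^\top\tilde d^k=1$. Also $\|v^k\|^2=2+\alpha_k^2$ for $k\ge1$.

For $1\le k\le N$, set
$$\gamma^k:=-v^k-B_ko^k,\qquad g^k:=\gamma^k+wJ.$$
The corresponding box is $[\gamma^k,\gamma^k+2wJ]$. It contains $-v^k$, and its support function is $h_k(d)=(\gamma^k)^\top d+2w(d_2^++d_3^++d_4^+)$. Direct substitution, with (10) in the last line, gives
$$\begin{aligned}h_k(v^k)&=-\|v^k\|^2,\\ \|v^{k+1}\|^2+h_k(v^{k+1})&=1+\alpha_{k+1}^2-\alpha_k\alpha_{k+1}+B_k=3\|v^k\|^2,\\ h_k(\tilde d^k)&=-\alpha_kX_k+\tfrac58-\tfrac38B_k+2w=-\|v^k\|^2.\end{aligned}$$
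By Lemma 2.1(i), $v^k$ is the steepest descent direction. If $d^k=\tilde d^k$, then (3) holds with $c=1$, both methods give $\beta_{k+1}=3$, and $d^{k+1}=\tilde d^{k+1}$.

**Step 3: The first direction.** Set
$$\lambda:=\frac{\|v^1\|^2+4w}{(\tilde d^0)^\top\tilde d^1},\qquad v^0:=\lambda\tilde d^0,\qquad g^0:=-v^0-wJ.$$
The box is $[-v^0-2wJ,-v^0]$, with support function $h_0(d)=-(v^0)^\top d+2w(d_2^-+d_3^-+d_4^-)$. So $v^0$ is the steepest descent direction, and
$$\|v^1\|^2+h_0(v^1)=\lambda(\tilde d^0)^\top(\tilde d^1-v^1)=3\lambda\|\tilde d^0\|^2.$$
Both methods therefore give $\beta_1=3/\lambda$ and $d^1=\tilde d^1$. Since $\|\tilde d^k\|\le X_k+1$ and $w\ge48$,
$$1\le\frac{4w}{3w+1}\le\|v^0\|\le\frac{(4w+3)(w+1)}{(w-\frac12)(3w-\frac12)}\le\frac32.$$

**Step 4: Interpolation.** Let $x^0=0$, $F_0=0$, $\tau_0=32w$ and $\tau_k=700/w$ for $k\ge1$. Put
$$x^{k+1}:=x^k+\tau_k\tilde d^k,\qquad F_{k+1}:=F_k-\tau_k\phi_k,\qquad\phi_k:=-h_k(\tilde d^k).$$
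Here $0<\phi_0=(v^0)^\top\tilde d^0\le2w$, and $0<\phi_k\le3$ for $k\ge1$. The left side of (1) equals
$$\sum_{j=k}^{l-1}\tau_j\big(-(g^k)^\top\tilde d^j-\phi_j\big)\quad\text{if }l>k,\qquad\sum_{j=l}^{k-1}\tau_j\big((g^k)^\top\tilde d^j+\phi_j\big)\quad\text{if }l<k.$$

We claim that every bracket is at least $w/4$. For $k\ge1$, the number $(g^k)^\top\tilde d^j-w+\alpha_kX_j$ equals $(5-3B_k)/8$ or $(7-B_k)/8$, according to the parity of $j-k$. It therefore lies in $[-3,1]$. There are three cases.

- If $j\ge k\ge1$, then $\alpha_kX_j\ge2w$, and the bracket is at least $w-4$.
- If $j<k$, then $X_j\le X_k/3$, and
$$(g^k)^\top\tilde d^j\ge w-\tfrac13(2w+2)-3\ge w/4.\tag{11}$$
- If $k=0$, the bracket is $w+(v^0)^\top\tilde d^j-\phi_j$. It equals $w$ for $j=0$ and is at least $w-3$ otherwise.

This proves the claim.

We have $\|\gamma^k\|^2\le84$. For distinct $k,l\ge1$, the left side of (1) is thus at least $175$, while $\frac12\|g^k-g^l\|^2\le168$. If exactly one of the indices is $0$, the left side is at least $\tau_0w/4=8w^2$, while $\|g^k-g^l\|\le2\sqrt3\,w+12\le4w$. Hence (1) holds with $L=1$, and Lemma 5.1 applies.

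**Step 5: The Wolfe conditions and the constants.** At step $k$, both endpoint functions decrease by exactly $-h_k(x^{k+1}-x^k)$. This gives the first condition in (2). The second holds because $h_{k+1}(\tilde d^k)\ge(g^{k+1})^\top\tilde d^k>0$ by (11).

Finally, $\|g^k\|\le2w$ and $\|b\|=\sqrt3\,w$. So the width is at most $4w$, and
$$\Gamma\le64w^2+2100N/w+2w^2+\tfrac32w^2.$$
The total gap is at most $2\Gamma$, which is at most the stated $\Delta$. ∎

**Theorem 5.1.** Fix $0<\rho<\sigma<1$ and $c\in(0,1]$. There are constants $A_0,c_0>0$, depending only on $\rho$, with the following property. Let $L,\Delta,\varepsilon>0$ and $W\in[0,\infty]$ satisfy $A=L\Delta/\varepsilon^2\ge A_0$. Then each of the following occurs on some problem with $m=1$ that satisfies Assumptions 4.1 and 4.2 and has a bounded level set.

(i) PRP, HS and LS have a common $\varepsilon$-run of length at least $c_0A$ whose steps satisfy the strong Wolfe conditions.

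(ii) PRP and LS have a common $\varepsilon$-run of length at least $c_0A\big(1+\min\{W/\varepsilon,\sqrt A\}\big)$. If $W\ge192\,\varepsilon$, one can take $n=4$.

Consequently, all three bounds of Theorem 4.1 are sharp up to constant factors.

*Proof.* By Remark 5.1, we may assume $L=3$, $\varepsilon=1$ and $\Delta=A/3$.

(i) We use the known conjugate gradient trajectory from [3, Proposition 4.1], with the function values adjusted to cover every $\rho$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $t:=1/(\rho(1-\rho))$. Take
$$b=0,\quad g^k=-e_k,\quad d^k=e_0+\dots+e_k,\quad x^0=0,\quad x^{k+1}=x^k+td^k,\quad F_k=-k\rho t.$$
The left side of (1) is $(l-k)(1-\rho)t$ for $l>k$ and $(k-l)\rho t$ for $l<k$. Both are at least $1=\frac12\|g^k-g^l\|^2$, so Lemma 5.1 applies.

We have $v^k=e_k$, $h_k(d^k)=-1$ and $h_k(v^{k+1})=h_{k+1}(d^k)=0$. Thus all three parameters equal $1$, and (3) and the strong Wolfe conditions hold. The total gap is at most $2N/(1-\rho)+1$. We may therefore take $N=\lfloor(1-\rho)(A/3-1)/2\rfloor$.

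(ii) If $W<192$, the claim follows from (i) after decreasing $c_0$. Otherwise, take $A_0\ge1440^2$ and put
$$w:=\min\{W/4,\sqrt A/30\}\ge48,\qquad N:=\lfloor Aw/25200\rfloor.$$
Then $136w^2+4200N/w\le A/3$, so Lemma 5.2 provides a run of length $N$. Since $w\ge(1+\min\{W,\sqrt A\})/60$, this length has the required order.

All parameters in both examples are positive, so truncation does not affect the runs. ∎

### 5.2 Level Sets of Unit Diameter

The step lengths in Lemma 5.2 grow like $3^k$, so its level set is exponentially large. The next theorem shows that the separation from HS does not depend on this feature.

**Theorem 5.2.** Fix $0<\rho<\sigma<1$, $c\in(0,\frac12]$, and one of the methods PRP and LS. There is $c_1>0$ such that, for all sufficiently small $\varepsilon$, some IVMOP with $m=4$ and $n=6$ has the following properties. It satisfies Assumptions 4.1 and 4.2 with $L=\Delta=W=1$, its level set has diameter at most $1$, and the chosen method has an $\varepsilon$-run of length at least $c_1\varepsilon^{-14/5}$.

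By Theorem 4.1, every $\varepsilon$-run of HS from the same starting point has length $O(\varepsilon^{-2})$.

In the construction, the iterates travel around a regular polygon many times. Two *light* objectives make one component of $v^k$ alternate in sign. Two *heavy* objectives use this alternation to keep $\beta_k=1$. A slow drift in another direction supplies the decrease required by (2).

*Proof.* **Step 1: The trajectory.** Let $K$ be a large even integer. Asymptotic notation refers to $K\to\infty$ and is uniform in $k$. In $\mathbb R^6$, put
$$\omega^k:=\big(\cos\tfrac{2\pi k}K,\sin\tfrac{2\pi k}K,0,0,0,0\big)^\top,\qquad z:=\tfrac{e_3+e_4}{\sqrt2},\qquad y:=\tfrac{e_5+e_6}{\sqrt2},$$
and let $V:=\operatorname{span}\{e_1,e_2,z,y\}$. Define
$$Q:=\frac1{\|\omega^1-\omega^0\|},\quad\chi:=1-\frac1{2Q^2},\quad\eta:=Q^{-1/4},\quad P:=1+\eta^2,\quad S:=Q^{5/4},\quad N:=\lceil Q^{7/2}\rceil.$$
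Then $Q\sim K/(2\pi)$, $(\omega^k)^\top\omega^{k+1}=\chi$ and $\omega^{k+1}+\omega^{k-1}=2\chi\omega^k$. Set
$$v^k:=-\omega^k+(-1)^k\eta z\quad(k\ge1),\qquad\tilde d^k:=Q^2(\omega^{k+1}-\omega^k)+\tfrac12(-1)^k\eta z-\tfrac2Sy\quad(k\ge0).$$
For $k\ge0$, these vectors satisfy
$$\tilde d^{k+1}=v^{k+1}+\tilde d^k,\qquad\|v^{k+1}\|^2=P,\qquad(\omega^k)^\top\tilde d^k=-\tfrac12,\qquad(v^{k+1})^\top\tilde d^k=-\tfrac P2.\tag{12}$$

Let $u:=\tilde d^0/\|\tilde d^0\|$, where $\|\tilde d^0\|\sim Q$, and put
$$v^0:=2u,\qquad x^1:=6Q\omega^1,\qquad x^0:=x^1-Sv^0,\qquad x^{k+1}:=x^k+\tfrac6Q\tilde d^k\quad(k\ge1).$$
All these points lie in $V$. For $1\le k\le N$, the projection of $x^k$ onto the first two coordinates is $6Q\omega^k$. Moreover, $z^\top x^k=O(\eta/Q)$ and $y^\top x^k=O(S)$.

**Step 2: The boxes for $k\ge1$.** For each sign $s\in\{1,-1\}$ there is one light and one heavy objective. Each has data of the form
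$$b=\tfrac1{\sqrt2}(0,0,w,-w,S,-S)^\top,\qquad g^k=\lambda_k\omega^k+\zeta z+Sy.$$
Put $\vartheta:=0$ for PRP and $\vartheta:=P/2$ for LS.

- The light objectives have $\zeta=-s\eta$ and $w=0$.
- The heavy objectives have $\zeta=s/\eta$ and $w=(Q\chi-1-\vartheta)/\eta\in(0,S]$.

Note that $b\perp V$ and $|b|=wz+Sy$. For $d\in V$ with $y^\top d\le0$, the support function of the box is therefore
$$h^i_k(d)=\lambda_k(\omega^k)^\top d+\zeta z^\top d+w|z^\top d|.\tag{13}$$
The following table defines $\lambda_k$ and lists the resulting values of (13).

| Objective | $\lambda_k$ | $h^i_k(v^k)$ | $h^i_k(v^{k+1})$ |
|---|---|---|---|
| light, $s=(-1)^k$ | $1$ | $-P$ | $-\chi+\eta^2$ |
| light, $s\ne(-1)^k$ | $1+2\eta^2$ | $-P$ | $-(1+2\eta^2)\chi-\eta^2$ |
| heavy, $s=(-1)^k$ | $Q+2$ | $-2-\vartheta-\frac1{2Q}$ | $-2\chi-2-\vartheta$ |
| heavy, $s\ne(-1)^k$ | $Q$ | $-2-\vartheta-\frac1{2Q}$ | $-\vartheta$ |

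For large $K$, it follows that $h_k(v^k)=-P$ and $h_k(v^{k+1})=-\vartheta$. The box in the first row contains $g^k-Sy=-v^k$, so $v^k$ is the steepest descent direction.

By (12) and (13), $h^i_k(\tilde d^k)=\frac12h^i_k(v^k)$ for every objective. Hence $h_k(\tilde d^k)=-P/2$. If $d^k=\tilde d^k$, then (3) holds with $c=\frac12$. The numerator of $\beta_{k+1}$ is $P-\vartheta$, which equals the denominator of the chosen method. So $\beta_{k+1}=1$ and $d^{k+1}=\tilde d^{k+1}$.

**Step 3: The boxes at $x^0$.** For the light objectives, take $g^0:=-2u+Sy$. Their boxes contain $-v^0$, and they satisfy $h^i_0(u)=-2$ and $h^i_0(v^1)=O(1/Q)$.

For the heavy objectives, take $g^0:=-Su+\mu\omega^1+Sy$, where $\mu$ is determined by
$$h^i_0(v^1)=-Su^\top v^1-\mu+w\eta=2\|\tilde d^0\|-P.$$
By (12), $\mu=O(Q)$. Since $(\omega^1)^\top u=O(1/Q)$ and $z^\top u=O(\eta/Q)$, these objectives satisfy $h^i_0(u)=-S+O(1)$.

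For large $K$, we conclude that $h_0(v^0)=-4=-\|v^0\|^2$, so $v^0$ is the steepest descent direction. We also have $\|v^1\|^2+h_0(v^1)=2\|\tilde d^0\|$. Both methods thus give $\beta_1=\|\tilde d^0\|/2$ and $d^1=\tilde d^1$.

**Step 4: Interpolation.** For each objective, set
$$F_k:=(\zeta z+Sy)^\top x^k\quad(k\ge1),\qquad F_0:=(\zeta z+Sy)^\top x^0+T.$$
Here $T:=(3+\rho)S$ for a light objective and $T:=S^2$ for a heavy one. Subtracting a linear function from the data does not affect (1). We may therefore check (1) for the values $T,0,\dots,0$ and the gradients $\hat g^k:=g^k-\zeta z-Sy$.

For $k,l\ge1$, condition (1) with $L=1$ reads
$$\lambda_k(6Q-\lambda_l)\big(1-(\omega^k)^\top\omega^l\big)\ge\tfrac12(\lambda_k-\lambda_l)^2.$$
If $\omega^k=\omega^l$, then $k\equiv l\pmod2$ because $K$ is even, and both sides vanish. Otherwise $1-(\omega^k)^\top\omega^l\ge1/(2Q^2)$, and it suffices to have $\lambda_k(6Q-\lambda_l)\ge Q^2(\lambda_k-\lambda_l)^2$. This follows from $6Q-3\ge4Q$ for a light objective and from $Q(5Q-2)\ge4Q^2$ for a heavy one.

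The two conditions that involve the indices $0$ and $k\ge1$ are
$$(\hat g^k)^\top(x^0-x^k)+\tfrac12\|\hat g^0-\hat g^k\|^2\ \le\ T\ \le\ (\hat g^0)^\top(x^0-x^k)-\tfrac12\|\hat g^0-\hat g^k\|^2.\tag{14}$$
From Step 1 and $y^\top u=O(1/(SQ))$, we get, for all $l$,
$$u^\top(x^0-x^k)=-2S+O(Q),\qquad|(\omega^l)^\top(x^0-x^k)|\le2S+12Q,\qquad z^\top(x^0-x^k)=O(1).$$

- For a light objective, $\hat g^0=-2u+s\eta z$. The left side of (14) is at most $(2+o(1))S$, and the right side is $(4+o(1))S$.
- For a heavy objective, $\hat g^0=-Su+\mu\omega^1-(s/\eta)z$. The left side is $\frac12S^2+O(SQ)$, and the right side is $\frac32S^2+O(SQ)$.

Since $Q=o(S)$, (14) holds for large $K$. Lemma 5.1 now produces the four objectives.

**Step 5: The Wolfe conditions.** Since $|\zeta\eta|\le1$, we have $-(\zeta z+Sy)^\top\tilde d^k\in[\frac32,\frac52]$. For $k\ge1$, the step size is $t_k=6/Q$, and
$$F_k-F_{k+1}\ge\tfrac32t_k\ge\rho t_kP/2=-\rho t_kh_k(d^k).$$
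For $k=0$, the step size is $t_0=S$, and $F_0-F_1\ge T\ge4\rho S=-\rho t_0h_0(d^0)$. By Lemma 2.1(i) and (12), $h_{k+1}(\tilde d^k)\ge P/2>0$ for $0\le k<N$. So (2) holds, and we have a $1$-run of length $N$ with positive parameters.

**Step 6: Scaling.** For each objective, $\|g^k\|$, $\|b\|$ and $R$ are $O(S)$, and
$$F_0-F_N=T+O(S/Q)+O(N/Q)=O(S^2).$$
By Lemma 5.1, there is a constant $C_0\ge1$ such that the total gap is at most $C_0S^2$, while the widths and the diameter of the level set are at most $C_0S$.

Apply Remark 5.1 with $\kappa_2=1/(C_0S)$ and $\kappa_1=\kappa_2/3$. The scaled problem satisfies the assumptions with $L=\Delta=W=1$, its level set has diameter at most $1$, and it has a $\kappa_1$-run of length $N\ge S^{14/5}$. Given a small $\varepsilon$, choose the largest even $K$ with $\kappa_1\ge\varepsilon$. Then $S\ge1/(6C_0\varepsilon)$, and the theorem follows. ∎

## 6 Conclusion and Future Directions

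For smooth convex IVMOPs with finite initial gap, standard Wolfe steps and sufficient descent, we have determined the worst-case complexity of the three methods of [11] up to constant factors (Theorems 4.1 and 5.1). For fixed $L,\Delta,W>0$, it is $\Theta(\varepsilon^{-2})$ for HS and $\Theta(\varepsilon^{-3})$ for PRP and LS. A polynomial gap remains on level sets of unit diameter when $c\le1/2$ (Theorem 5.2).

The analysis gives three ways to avoid the loss. One can use HS, or one can impose the strong Wolfe conditions. One can also run PRP or LS on the real-valued MOP formed by the $2m$ endpoint functions, for which $W=0$. By Lemma 2.1(i), a point that passes the stopping test for that MOP also passes it for the IVMOP.

Two questions remain open. First, on level sets of unit diameter and for $c\le1/2$, our results place the exponent for PRP and LS between $14/5$ and $3$ but do not determine it. Second, Theorem 5.2 uses four objectives, and we do not know whether a single objective can produce a polynomial separation on such level sets.
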